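# One View per Variable: Global Identifiability of Hidden Ising Models on 3-Connected Graphs of Large Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment methods for latent-variable graphical models usually require three conditionally independent views of each hidden variable. We show that in hidden Ising models, connectivity can replace this requirement. Each binary hidden variable emits one observation, drawn from an unknown pair of distinct distributions. On a known 3-connected graph of diameter at least 5, the observed distribution determines all parameters up to relabeling. This holds for all nonzero couplings, all fields and every noise level, and it fails for 2-connected graphs. When the diameter is at least 23, the graph is also determined under any of three side conditions, for instance that the true and competing graphs have minimum degree at least 6. For large 3-connected graphs with bounded degrees of at least 6, binary views, and parameters in a fixed non-degenerate range, we recover an $m$-variable graph from $O(\log m)$ samples in $O(m^2\log m)$ time.

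## 1. Introduction

A hidden Markov random field is a network of interacting variables, each measured by a noisy sensor. When the sensors are uncalibrated, it is unclear whether the model can be learned even from unlimited data. Strong interactions seen through poor sensors might look exactly like weak interactions seen through good ones.

Chaganty & Liang (2014) gave consistent estimators for loopy models in which every hidden variable is a *bottleneck*, meaning that it has three conditionally independent views. Their grid model meets this condition by having two sensors at each site, and they asked how far the condition could be relaxed. With one sensor per site on a 2-connected graph, no hidden variable separates three views.

In this paper, we show that for binary pairwise models one view per variable suffices on every known 3-connected graph of diameter at least 5. With diameter at least 23 and a side condition on degrees or distances, the graph need not be known (Theorem 1). The result is global and has no exceptional parameters. The noise may be large, asymmetric or nonparametric, and the graph may contain short cycles and large cliques.

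The argument has three steps. First, we show that an Ising distribution on a 3-connected graph has no symmetries of a certain product form (Section 3). Second, we show that two different explanations of the same data would create such a symmetry, as a commutator of their local conditional laws (Section 4). Third, for bounded degrees and parameters, we turn uniqueness into an estimator with error $O(\sqrt{\log m/n})$ from $n$ samples (Section 5).

## 2. Setup

Let $G$ be a graph on a set $V$. A *hidden Ising model* has hidden variables $h_v\in\{0,1\}$ whose law $Z$ satisfies

$$\frac{\mathbb P(h_a=1\mid h_{V\setminus a})}{\mathbb P(h_a=0\mid h_{V\setminus a})}=\exp\Big(\theta_a+\sum_{u\in N(a)}J_{au}h_u\Big),\tag{1}$$

where $J_{au}=J_{ua}\ne0$ on every edge. Given $h$, the views $x_v$ are independent, and $x_v$ has law $F_{v,h_v}$ on an arbitrary measurable space. We require only $F_{v,0}\neq F_{v,1}$. For binary views, the *conditional moments* $O_v=\mathbb P(x_v\mid h_v)$ form an invertible $2\times2$ matrix.

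**Problem statement.** We want to recover $G,J,\theta,F$ from the law of $x$, up to *relabeling*, that is, exchanging the two states of some hidden variables.

**Notation.** We write $N(a)$ for the neighbors of $a$, $N[a]=N(a)\cup\{a\}$, and $\partial A$ for the vertices outside $A$ with a neighbor in $A$. A *geodesic* is a shortest path. We treat $Z$ as a tensor with one mode per vertex. Its unnormalized slices are $Z|_{a=i}$, and its contraction with $\alpha\in\mathbb R^2$ at $b$ is $\langle\alpha,Z\rangle_b=\alpha_0Z|_{b=0}+\alpha_1Z|_{b=1}$. Equation 1 says that

$$Z|_{a=1}=D_a\,Z|_{a=0},\qquad D_a=e^{\theta_a}\bigotimes_{u\in N(a)}\operatorname{diag}(1,e^{J_{au}}).\tag{2}$$

The same identity holds for slices of $Z$, where factors at sliced vertices become scalars.

### 2.1. Assumptions

**Assumption 1 (3-connectivity).** Every finite nonempty $A\subset V$ with $|V\setminus A|\ge3$ has $|\partial A|\ge3$.

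For the finite graphs considered here, this is ordinary 3-connectivity. Section 5 also needs countable, locally finite graphs. There $Z$ is any law satisfying (1), a tensor is a consistent family of finite marginals, and all identities are read on sufficiently large finite marginals. Assumption 1 then makes every component infinite, so every component contains arbitrarily long geodesics.

**Theorem 1 (Identifiability).** *Suppose two hidden Ising models on a finite set $V$, with graphs $G$ and $G'$, give the same law of $x$. Suppose $G$ is 3-connected and one of the following holds:*

- *(a) $G'=G$ and $\operatorname{diam}G\ge5$.*
- *(b) $\operatorname{diam}G\ge23$, and $G$ and $G'$ have minimum degree at least 6.*
- *(c) $\operatorname{diam}G\ge23$, and $G$ has minimum degree at least 37.*
- *(d) $\operatorname{diam}G\ge23$, and for some vertex $\rho$ and some $r\ge7$, the spheres of radius $r$ and $r+1$ around $\rho$ in $G$ are nonempty and each of their vertices has a neighbor farther from $\rho$.*

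*Then the two models agree up to relabeling. Parts (a)–(c) also hold for countable, locally finite graphs under Assumption 1.*

Parts (c) and (d) place no condition on the competing model.

**Example: lattices.** Large periodic square, triangular and cubic lattices satisfy (d). A hidden Ising model on any of them is therefore identifiable among all hidden Ising models on the same vertices.

## 3. Symmetries

A *product operator* is $K=\bigotimes_vK_v$ with real invertible $2\times2$ factors. A *sum operator* is $X=\sum_vX_v$, where $X_v$ is real, traceless, and acts on mode $v$. The *support*, always finite, is the set of vertices with a non-scalar factor or a nonzero term. A *field operator* is a product operator with positive diagonal factors, such as $D_a$. We write $K^D=D^{-1}KD$. A $2\times 2$ matrix is *monomial* if it is diagonal or antidiagonal.

**Definition 1 (Symmetry).** A product or sum operator is a *symmetry* of a tensor $z$ if $z$ is an eigenvector of it.

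The sum symmetries of $z$ form a Lie algebra. We use three elementary facts.

**(F1)** An operator $K$ is a symmetry of $Dz$ exactly when $K^D$ is a symmetry of $z$. A symmetry of $z$ that is diagonal at $c$ gives a symmetry of both slices $z|_{c=i}$.

**(F2)** If $D_v\propto\operatorname{diag}(1,d)$ with $0<d\ne1$, conjugation by $D_v$ multiplies the two off-diagonal entries by $d$ and $1/d$. If $K_v$ is not monomial, then neither is $K_v^{-1}D_vK_v$, because it is not diagonal and has positive trace. Hence $K_v^{-1}K_v^D=(K_v^{-1}D_v^{-1}K_v)D_v$ is not monomial either.

**(F3)** A non-scalar matrix of determinant 1 is *elliptic*, *parabolic* or *hyperbolic* according as its absolute trace is below, equal to or above 2. Suppose all $\det K_v=1$. Grouping the factors by type gives the real multiplicative Jordan decomposition of $K$. Thus the sum of $\log(\pm K_v)$ over the hyperbolic factors is a polynomial in $K$, and so is the sum over the parabolic factors. Both are symmetries whenever $K$ is. An elliptic $K_v$ has off-diagonal entries $p,q$ with $pq<0$, so

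$$\operatorname{tr}(K_v^{-1}K_v^D)=2-pq\,(d+d^{-1}-2)>2.\tag{3}$$

Call $z$ *non-degenerate* if it has no nonzero sum symmetry whose terms are all diagonal, and none whose terms are all strictly triangular (each upper or lower).

**Lemma 1 (Non-degeneracy).** *Positive tensors are non-degenerate. So is $(\alpha_0+\alpha_1D)y$ whenever $y$ is positive, $\alpha\neq0$, and $D$ is a field operator with at least three vertices in its support.*

The proof is in Appendix A.1.

**Lemma 2 (Sum symmetries).** *Let $z$ be non-degenerate, and let $D,D_1,D_2$ be field operators.*

*(i) If a sum operator $Y$ has zero diagonal in every term and is a symmetry of both $z$ and $Dz$, then $Y$ vanishes on the support of $D$.*

*(ii) If a sum operator $X$ is a symmetry of $z$, $D_1z$, $D_2z$ and $D_1D_2z$, then $X$ is diagonal on the common support of $D_1$ and $D_2$.*

*Proof.* (i) Let $Y_u$ have off-diagonal entries $p,q$. The symmetry $[Y,Y^D]$ of $z$ has terms $pq(d^{-1}-d)\operatorname{diag}(1,-1)$, so $pq=0$ on the support of $D$. Then the symmetry $Y^D-Y$ has strictly triangular terms, so it is zero.

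(ii) Apply (i) to $Y=X^{D_1}-X$ and $D=D_2$. ∎

The analogous statement for product operators is harder, because they can have finite order. We prove it in Appendix A.2.

**Lemma 3 (Product symmetries).** *Let $z$ be non-degenerate and let $D_1,D_2$ be field operators. Suppose a product operator $K$, with all $\det K_v>0$, is a symmetry of $z$, $D_1z$, $D_2z$ and $D_1D_2z$. Then $K$ is monomial on the common support of $D_1$ and $D_2$.*

Connectivity supplies the field operators that these lemmas need.

**Lemma 4 (No symmetries).** *Let $G$ be 3-connected and let $K$ be a product symmetry of $z=Z|_{w=0}$. Suppose all its factors have positive determinant, none is antidiagonal, and $K$ is diagonal at three or more vertices of $V\setminus\{w\}$. Then $K$ is scalar.*

*Proof.* Normalize all determinants to 1, and let $C$ be the set where $K$ is not diagonal. If $C$ is empty, positivity of $z$ makes $K$ scalar. Suppose $C\ne\emptyset$. Assumption 1 applies to every nonempty subset of $C$, even after one more vertex is added.

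First suppose some factor on $C$ is not elliptic. By (F3), $z$ has a sum symmetry $X$ that is non-diagonal exactly on a nonempty set $C'\subset C$. Pick $c\in\partial C'\setminus\{w\}$. By (F1) and (2), $Y=X^{D_c}-X$ is a symmetry of $z|_{c=0}$. It has zero diagonal and support $C'\cap N(c)$. This support has a boundary vertex $v\notin\{w,c\}$. Slicing at $v$ contradicts Lemma 2(i).

So all factors on $C$ are elliptic. Pick $c\in\partial C\setminus\{w\}$. Then $K^{-1}K^{D_c}$ is a symmetry of $z|_{c=0}$ with support $C_1=C\cap N(c)$. Its factors there are hyperbolic by (3) and non-diagonal by (F2). Let $X$ be its logarithm, and pick $v\in\partial C_1\setminus\{w,c\}$. Now $X^{D_v}-X$ is a symmetry of $z|_{c=v=0}$ with zero diagonal and nonempty support $A=C_1\cap N(v)$. By Lemma 2(i), $\partial A\subset\{w,c,v\}$.

The Markov property therefore gives

$$z|_{c=0}=e_0\otimes f_0\otimes g_0+e_1\otimes f_1\otimes g_1,$$

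where the three factors live on $v$, on $A$, and on the remaining vertices. The vertex $v$ has a neighbor in $A$. By Assumption 1 applied to $A\cup\{v\}$, it also has a neighbor outside $A\cup\{w,c\}$. Hence, by (2), both pairs $f_0,f_1$ and $g_0,g_1$ are linearly independent. A two-term decomposition with three independent pairs is unique up to order and scaling (Kruskal, 1977). Thus $K_v$ is monomial, and so diagonal.

Since $K$ is diagonal at both $c$ and $v$, Lemma 3 applies to $z|_{c=v=0}$ with $D_c$ and $D_v$. It makes $K$ monomial, hence diagonal, on $A$. This contradicts $A\subset C$. ∎

## 4. Recovering conditional moments

We now prove Theorem 1. Throughout, $G$ is 3-connected and has diameter at least 5, so every vertex $w$ has three vertices outside $N[w]$.

It suffices to treat binary views. To see this, choose for each $v$ a function $\varphi_v$ with values in $[1/3,2/3]$ whose mean distinguishes the two states in both models. Such a function exists because the bad choices lie in two hyperplanes. Replace $x_v$ by a coin of bias $\varphi_v(x_v)$. The binary case shows that, after relabeling, the hidden laws agree and so do the conditional means of $\varphi_v$. Repeat with $\varphi_v+\epsilon\mathbf 1_B$ for a measurable set $B$. For small $\epsilon$ the labeling is unchanged, so $F_{v,i}(B)=F'_{v,i}(B)$.

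For binary views, put $T_v=O_v^{-1}O'_v$, so that $Z=(\bigotimes_vT_v)Z'$. Call $v$ *matched* if $T_v$ is monomial. The columns of $T_v$ sum to one, so it is then a permutation matrix. We must show that every vertex is matched.

Let $\alpha^0,\alpha^1$ be the rows of $T_b^{-1}$. Equation 2 for the second model becomes another identity for $Z$:

$$\langle\alpha^1,Z\rangle_b=D'_b\,\langle\alpha^0,Z\rangle_b,\qquad D'_b=e^{\theta'_b}\bigotimes_{u\in N'(b)}T_u\operatorname{diag}(1,e^{J'_{bu}})T_u^{-1}.\tag{4}$$

Here $N'$ denotes neighbors in $G'$. The factor at $u\in N'(b)$ is diagonal if $u$ is matched, and non-monomial otherwise.

### 4.1. Commutators

Suppose a tensor $y$ satisfies $y|_{a=1}=Dy|_{a=0}$ and $\langle\alpha^1,y\rangle_b=D'\langle\alpha^0,y\rangle_b$, where $D$ does not act on $b$ and $D'$ does not act on $a$. Put $z=\langle\alpha^0,y|_{a=0}\rangle_b$. Computing $\langle\alpha^1,y|_{a=1}\rangle_b$ in two ways gives $D'Dz=DD'z$, that is,

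$$Kz=z,\qquad K=(D')^{-1}(D')^{D}.\tag{5}$$

If $\alpha^0,\alpha^1$ are the rows of an invertible non-monomial matrix, one of them has no zero entry. We take it to be $\alpha^0$, exchanging the rows and inverting $D'$ if necessary.

**Lemma 5 (Undoing a contraction).** *Let $a\notin N[b]$, and let $\alpha$ have no zero entry. Let $K$ be a product symmetry of $z=\langle\alpha,Z|_{a=0}\rangle_b$ with nonempty support $C\subset N(a)$, whose factors on $C$ are non-monomial with determinant 1. Then $N(b)\subset C\cup\partial C$.*

*Proof.* Suppose $v\in N(b)$ lies outside $C\cup\partial C$. For each configuration $s$ on $N(v)\setminus\{a,b\}$, the matrix $Q_s=\mathbb P(h_v\mid h_b,s,h_a=0)$ is invertible, since $J_{bv}\ne0$. Let $B_i$ apply $Q_se_ie_i^\top Q_s^{-1}$ to mode $v$ in slice $s$. Acting on $Z|_{a=0}$, it multiplies by the indicator of $h_b=i$. Therefore $B_iz=\alpha_iZ|_{a=0,b=i}$.

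The operator $B_i$ acts outside $C$, so it commutes with $K$. Both slices $Z|_{a=0,b=i}$ are thus eigenvectors of $K$ with the same eigenvalue. So $K$ is a symmetry of $Z|_{a=0}$, contradicting Lemma 4. ∎

The next lemma controls competing graphs with long-range edges.

**Lemma 6 (Distant factors).** *Let $a,u,b,v$ be a geodesic of $G$ whose vertices all have distance at least 4 from $w$. Then $D'_w$ is diagonal at $u$ or at $b$.*

*Proof.* Write $P=D'_w$, and suppose $P_u$ and $P_b$ are non-monomial. By (4), there is a contraction $y=\langle\beta,Z\rangle_w$ such that $Py$ is also a contraction of $Z$ at $w$. Both tensors satisfy (2) at $a$ and at $b$.

Equation 2 for $Py$ at $b$ relates the contractions of $y$ with the two rows of $P_b$, through the operator $P^{-1}D_bP$. Apply (5) with this operator and $D_a$. We obtain a symmetry $K$ of $\langle\alpha,y|_{a=0}\rangle_b$, where $\alpha$ has no zero entry. By (F2), its support $C\subset N(a)\cap N(b)$ contains $u$, and its factors on $C$ are non-monomial.

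Now $y=(\beta_0+\beta_1D_w)Z|_{w=0}$. Fix a configuration on $N(w)$ at which the first factor is nonzero. The set $N[w]$ is disjoint from $C\cup\{b\}$ and from its boundary. Hence $K$ fixes the $\alpha$-contraction of the conditional law on $C\cup\{b\}$, for every boundary condition with $h_a=0$. So $K$ fixes $\langle\alpha,Z|_{a=0}\rangle_b$. Lemma 5 then puts $v$ within distance 2 of $a$, a contradiction. ∎

A ball of radius 3 meets a geodesic within a window of at most seven consecutive vertices. We use this twice.

**Lemma 7 (Propagation).** *Under the hypotheses of Theorem 1, if $w$ is matched, then $N'(w)=N(w)$ and all these neighbors are matched.*

*Proof.* Relabel so that $T_w=I$. By (2) and (4), $K=D_w^{-1}D'_w$ fixes $Z|_{w=0}$. Its factors have positive determinant. None is antidiagonal, because the factors of $D'_w$ have positive trace.

If $G'=G$, then $K$ is scalar at three vertices outside $N[w]$. Otherwise, take a geodesic on 24 vertices. It has eight consecutive vertices at distance at least 4 from $w$. Lemma 6 applies to three disjoint pairs among the middle six, so $K$ is again diagonal at three vertices.

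By Lemma 4, each factor of $D'_w$ is proportional to the corresponding factor of $D_w$. Both claims follow. ∎

### 4.2. Finding a first match

By Lemma 7, if Theorem 1 fails, then some component of $G\cup G'$ has no matched vertex. We work in that component and derive a contradiction.

Color the edges of $G$ *red* and those of $G'$ *blue*. An edge may have both colors. In this subsection, "adjacent" refers to either color, while distances and $\partial$ refer to red edges. Every finite nonempty proper subset of $V$ has a blue edge leaving it. Otherwise $Z'$, and hence $Z$, would factor across that subset, although a red edge leaves it.

**Lemma 8 (Two constraints).**

*(A) If $a\ne b$ are non-adjacent and $C=N(a)\cap N'(b)$ is nonempty, then $N(b)\subset C\cup\partial C$.*

*(B) Suppose all red and blue degrees in the component are at least 3. If $ub$ is an edge of one color, then all but at most two neighbors of $u$ in the other color are equal or adjacent to $b$.*

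*Proof.* For (A), apply (5) to $D_a$ and $D'_b$. By (F2), the resulting symmetry $K$ of $z=\langle\alpha,Z|_{a=0}\rangle_b$ has support $C$ and is non-monomial there. Now use Lemma 5.

For (B), let $ub$ be blue, and suppose $a,c_1,c_2$ are red neighbors of $u$ that are neither equal nor adjacent to $b$. The same $K$ is scalar at $c_1$ and $c_2$, and $z$ satisfies (2) at both. The slice

$$z|_{c_1=c_2=0}=(\alpha_0+\alpha_1D_b)\,Z|_{a=b=c_1=c_2=0}$$

is non-degenerate by Lemma 1. Lemma 3 makes $K_u$ monomial, a contradiction. This argument does not use connectivity, so it also applies with the two models exchanged. ∎

*Proof of Theorem 1.* **Part (a).** A geodesic $a,u,b,v$ contradicts (A), since $v$ has distance 3 from $a$.

The remaining parts need two preliminary steps.

**Blue edges join vertices at distance at most 6.** Let $p\in N'(b)$, and let $p'\in N(p)$ have distance at least 4 from $b$. Then $p'\in N'(b)$, since otherwise (A) would bound that distance by 3. So blue adjacency to $b$ spreads along red paths that avoid the ball of radius 3 around $b$.

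Suppose a blue edge $bb'$ has endpoints at distance at least 7. Their balls of radius 3 are disjoint. A geodesic on 24 vertices in the red component of $b$ has four consecutive vertices outside both balls. Follow a red path from these four until it first enters a ball, say the ball around $b'$, and continue inside it to $b'$. This route avoids the ball around $b$, so all four vertices lie in $N'(b)$. They are unmatched, contradicting Lemma 6.

**Levels.** Fix a root $\rho$, and let the *level* $\ell(v)$ be the distance from $\rho$. The *parents* and *children* of a vertex are its red neighbors one level lower and one level higher.

Suppose $\ell(b)\ge7$ and $b$ has a lower blue neighbor. Let $u$ be a lowest one; we call $u$ a *base* for $b$. Then $u\ne\rho$, and no parent $a$ of $u$ is adjacent to $b$. Every vertex of $N(a)$ has level at most $\ell(u)$, so (A) gives

$$\ell(v)\le\ell(u)+1\quad\text{for all }v\in N(b).\tag{6}$$

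Thus $b$ has no children, and $\ell(b)\le\ell(u)+2$. If equality holds, we say that $b$ *jumps*. In that case all its red neighbors are parents.

**Part (d).** A blue edge leaves the set $\{\ell<r\}$. By (6), its upper endpoint has level $r$ or $r+1$ and has no children. This contradicts the hypothesis.

**Part (b).** By (B), every base has at most two parents. We claim that *every base $u$ of level at least 10 has a lower blue neighbor*, and hence has no children.

Suppose not. Then $u$ has at most two lower neighbors in all. Let $a$ be a parent of $u$, and let $a'$ be a parent of $a$. Since $a$ has a child, it has no lower blue neighbor.

Apply (B) to the red edges $au$ and $aa'$. At least $6-2-2=2$ blue neighbors of $a$ are adjacent to both $u$ and $a'$; neither of them can equal $u$ or $a'$. At most one lies on the level of $a$, since $a$ is already a lower neighbor of $u$. So one of them, $p$, has $\ell(p)\ge\ell(u)=\ell(a')+2$.

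The edge $pa'$ must be blue. Therefore $p$ jumps, $\ell(p)=\ell(u)$, and $p$ has at least six parents. The edge $pu$ must also be blue. By (B), at least four parents of $p$ are adjacent to $u$. This contradiction proves the claim.

Now take $\rho$ to be an endpoint of a geodesic of length 23. A blue edge leaves $\{\ell<20\}$, so there is a base $u$ of level at least 18. It has at most two parents and no children, so it has at least four red neighbors on its own level. In particular, it does not jump.

By the claim, $u$ has a base $u'$, which lies one level lower and also has no children. By (B), at least two of those four red neighbors are adjacent to $u'$, necessarily in blue. These two vertices and $u$ each have a red neighbor on their own level, so none of them jumps. They are thus three blue neighbors of $u'$ that are not adjacent to any parent of $u'$. This contradicts (B).

**Part (c).** We show that all blue degrees in the component are at least 6, so that the proof of (b) applies.

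Suppose $|N'(b)|\le5$. Put $S=N'(b)\cup\{b\}$ and pick $u\in N'(b)$. The tensors on $S$ that satisfy (4) form a space $U$ of dimension at most 32. It contains the conditional law of $h_S$ under every boundary condition. Let $y$ be this law under the zero boundary condition.

Choose red neighbors $c_1,\dots,c_{32}$ of $u$ outside $S$. Define $U_0=\mathbb Ry$ and $U_i=U_{i-1}+D_{c_i}U_{i-1}$, with the operators restricted to $S$. All these spaces lie in $U$, so some $U_{i-1}$ is invariant under $D_{c_i}$. It therefore contains the projections of $y$ onto the top and bottom eigenspaces of $D_{c_i}$.

These projections are nonzero and have opposite fixed values of $h_u$. Substituting them in (4) shows that both $e_0$ and $e_1$ are eigenvectors of the factor of $D'_b$ at $u$. So $u$ is matched, a contradiction. ∎

### 4.3. Non-example

**Proposition 1 (Two attachments are not enough).** *Suppose a finite graph contains a clique on $2r\ge4$ vertices, at most two of which have neighbors outside the clique. Then it carries a continuum of hidden Ising models that are distinct up to relabeling and have the same law of $x$.*

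*Proof.* Use spins $s_v=\pm1$. Number the clique so that only vertices $1$ and $2r$ can have outside neighbors. For $0<p_1<\dots<p_{2r}$, take the Ising weight

$$W_p(s)=\prod_{u<v}(p_v-s_us_vp_u).$$

Let $E$ be the set of even indices, and write $s_A=\prod_{v\in A}s_v$ and $p_A=\prod_{v\in A}p_v$. Then $s_EW_p(s)$ is the Vandermonde determinant of the numbers $s_vp_v$. Expanding along the columns with odd exponents gives

$$W_p(s)=\sum_{|S|=r}\pm\,\mathcal V(S)\,\mathcal V(S^c)\,p_S\,s_{S\triangle E},\qquad\mathcal V(S)=\prod_{\substack{u<v\\ u,v\in S}}(p_v^2-p_u^2),$$

where the sign depends only on $S$.

Let $\phi$ be an increasing Möbius bijection of $[p_1^2,p_{2r}^2]$, and put $p'_v=\sqrt{\phi(p_v^2)}$. We have $\phi(t)-\phi(t')=(t-t')g(t)g(t')$ for a positive function $g$. So replacing $p$ by $p'$ multiplies $\mathcal V(S)\mathcal V(S^c)$ by a factor independent of $S$. Dividing by the constant term, which is $S=E$, gives

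$$\mathbb E_{p'}[s_A]=\mathbb E_p[s_A]\prod_{v\in A}\lambda_v,$$

where $\lambda_v=p'_v/p_v$ for odd $v$ and $\lambda_v=p_v/p'_v$ for even $v$. In particular, $\lambda_1=\lambda_{2r}=1$.

Take $\phi$ near the identity. Use $\pm1$ views with $\mathbb E[x_v\mid s_v]=s_v/2$ in the first model and $s_v/(2\lambda_v)$ in the second. The joint laws of $(s_1,x_2,\dots,x_{2r-1},s_{2r})$ then agree. Attaching the rest of the graph through $s_1$ and $s_{2r}$ preserves this equality. The ratio $p'_1/p'_2$, which determines the magnitude of a coupling, varies with $\phi$. ∎

A ring of such cliques, with consecutive cliques sharing a vertex, is 2-connected and can have arbitrarily large diameter and minimum degree. So 3-connectivity cannot be weakened to 2-connectivity in Theorem 1. A single clique shows that the diameter condition cannot simply be dropped.

## 5. Recovering parameters

We now work with $n$ independent samples of binary views on $m$ vertices. Fix positive constants $\Delta,\gamma,\beta,\sigma$. Assume that degrees are at most $\Delta$ and that

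$$\gamma\le|J_{uv}|\le\beta\ \text{ on edges},\qquad|\theta_v|\le\beta,\qquad\det O_v\ge\sigma.\tag{7}$$

The sign of $\det O_v$ fixes the labeling. All constants below depend only on $\Delta,\gamma,\beta,\sigma$.

**Theorem 2 (Estimation).** *Under these bounds, suppose $G$ is 3-connected, $m\ge\Delta^{23}$, and $G$ is either known or has minimum degree at least 6. There is a constant $C_0$ such that, for $\epsilon,\delta\in(0,1/2)$, Algorithm 1 succeeds with probability at least $1-\delta$ given $n\ge C_0\epsilon^{-2}\log(m/\delta)$ samples. It returns $G$ exactly and every entry of $J,\theta,O$ to within $\epsilon$, in time $O(m^2n+m\epsilon^{-C_0})$.*

**Candidate neighbors.** We first find a sparse graph containing $G$, using the greedy strategy of Bresler (2015) and Hamilton et al. (2017). Conditioning on noisy views can cancel a dependence between neighbors. To prevent this, let $\tilde x_v$ equal $x_v$ with probability $1/2$ and an erasure symbol otherwise, independently.

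**Lemma 9 (A missing neighbor is detectable).** *There is a constant $\tau>0$ such that, whenever $u\notin S$ and $N(u)\not\subset S$, some $v\in N(u)\setminus S$ has $I(x_u;\tilde x_v\mid\tilde x_S)\ge\tau$.*

The proof is in Appendix A.3. Suppose all conditional mutual informations with $|S|\le4/\tau$ are estimated to within $\tau/4$. For each $u$, start from the empty list and repeatedly add a vertex $v\ne u$ whose estimate, given the current list, is at least $\tau/2$. Each addition lowers the conditional entropy of $x_u$ by at least $\tau/4$. The list therefore stops at size at most $4/\tau$, and by Lemma 9 it then contains $N(u)$. Joining vertices that list each other gives a graph $\hat G\supset G$ of bounded degree.

**Local fitting.** Fix a radius $r$ and a vertex $t$. Let $S$ and $S^\circ$ be the balls around $t$ in $\hat G$ of radii $r+1$ and $r$. A *patch* at $t$ consists of a subgraph of $\hat G$ on $S$, parameters obeying (7), and a law of $h_S$ satisfying (1) on $S^\circ$. We impose two conditions on the subgraph:

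- Degrees on $S^\circ$ lie in $[6,\Delta]$.
- Every nonempty subset of $S^\circ$ that misses at least three vertices of $S$ has at least three boundary vertices.

If $G$ is known, we take $\hat G=G$, use $G$ restricted to $S$ as the subgraph, and drop the degree condition. In both cases the true model restricts to a patch.

**Lemma 10 (Stability).** *There are constants $r$ and $\eta_0>0$ with the following property. If two patches at $t$ give laws of $x_S$ within $\eta\le\eta_0$ in $\ell_1$, then they have the same neighbors of $t$, and their values of $O_t$, $\theta_t$ and $J_{t\cdot}$ differ by $O(\eta)$.*

The proof is in Appendix A.4.

> **Algorithm 1** FitPatches
>
> **Input:** Samples of $x$, the constants in (7), the degree bound $\Delta$, and accuracy $\epsilon$.
> **Output:** The graph and parameters.
>
> 1. Compute $\hat G$ greedily, unless $G$ is known.
> 2. For each $t$, search a grid of patches whose mesh is a small constant times $\epsilon$. Select the patch whose law of $x_S$ is closest to the empirical law.
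> 3. Return $N(t),O_t,\theta_t,J_{t\cdot}$ from the patch selected at $t$.

*Proof of Theorem 2.* By Hoeffding's inequality and a union bound, all marginals of $(x,\tilde x)$ on a bounded number of vertices are estimated to within a small constant times $\epsilon$. In particular, the mutual informations are accurate to $\tau/4$.

A patch is determined by its subgraph, its parameters, and the law of $h_{S\setminus S^\circ}$. These have bounded dimension, and the law of $x_S$ is Lipschitz in the continuous ones. So the grid has $\epsilon^{-O(1)}$ points, and the selected patch has a law within a small constant times $\epsilon$ of the true one. Lemma 10 completes the proof. ∎

## 6. Discussion

Three views make a tensor decomposition unique (Kruskal, 1977). This fact underlies the identifiability results of Allman et al. (2009), the nonparametric results for hidden Markov chains of Gassiat et al. (2016), and the estimator of Chaganty & Liang (2014). In our setting no hidden variable separates three views. Uniqueness comes instead from the fact that local identities at non-adjacent vertices must commute on the distribution.

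The closest earlier work concerns learning from corrupted samples. Bresler et al. (2008) recovered graphs under sufficiently weak noise, and gave a three-vertex example in which unknown noise destroys identifiability. Goel et al. (2019) handled general Ising models with known flip rates. For unknown noise, Katiyar et al. (2020) and Casanellas et al. (2021) recovered trees up to ambiguities at the leaves. Zahin et al. (2022) treated general Gaussian models, where the edges inside biconnected components are left undetermined. Theorem 1 gives conditions under which binary models determine those edges and all the parameters.

Several ingredients have precedents. Equation 2 is the identity behind interaction screening (Vuffray et al., 2016), and is a positive analogue of the stabilizer equations used to study local equivalence of graph states (Hein et al., 2006). The proof of Lemma 3 uses a Goursat-type argument for subalgebras of products. Up to fields, the weights in Proposition 1 are the coefficients of the multi-soliton solutions of Hirota (1971).

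Three limitations remain. We have not proved that 3-connectivity and large diameter alone determine an unknown graph, and we do not know whether the side conditions in (b)–(d) are needed. The constants in Theorem 2 come from compactness and are not explicit. Finally, the proofs use the geometry of $2\times2$ matrices, so hidden variables with more states will require a new argument.

## A. Proofs

### A.1. Lemma 1

*Proof.* We treat a positive tensor as the case $\alpha_1=0$.

A diagonal sum symmetry gives an affine function $f$ of the configuration with $(\alpha_0+\alpha_1D)f=0$. If $\alpha_0\alpha_1=0$, then $f=0$. Otherwise, expand in the basis $\{1,D_u\}$ at each $u$ in the support of $D$. Every term of $f$ contains at most one factor $D_u$, while every term of $Df$ contains at least two. So again $f=0$, and the symmetry is zero.

Now let $X$ be a symmetry with strictly triangular terms and support $C\ne\emptyset$. It is nilpotent, so $Xz=0$. After relabeling, $X_u=\xi_ue_0e_1^\top$ with $\xi_u\neq0$ on $C$. The entries of $Xz$ with exactly one zero on $C$ show that $z(\mathbf 1_C,s)=0$ for every outside configuration $s$. This forces $\alpha_0\alpha_1\ne0$, and it forces the support of $D$ to lie in $C$.

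Fix $s$ and put $r_u=z(\mathbf 1_C-\mathbf 1_u,s)/\xi_u$. This is nonzero on the support of $D$. The entries of $Xz$ with two zeros on $C$ give $r_u+r_v=0$ for all $u\ne v$. Three nonzero numbers cannot satisfy these equations. ∎

### A.2. Lemma 3

*Proof.* Normalize all determinants to 1, and suppose $K_u$ is non-monomial at a vertex $u$ of the common support. By (F3) and Lemma 2(ii), $K_u$ is elliptic.

Let $D$ range over $I,D_1,D_2,D_1D_2$. Each $K^D$ is a symmetry of $z$. Acting on the hyperbolic upper half-plane, the matrices $K_u^D$ are rotations about at least three distinct points on one ray from the origin.

Let $\mathfrak g$ be the Lie algebra of sum symmetries of $z$ supported within the support of $K$. Its projection $\mathfrak g_u\subset\mathfrak{sl}_2(\mathbb R)$ is normalized by these rotations. By (3) and (F3), it contains the generator of a hyperbolic transformation.

If $\dim\mathfrak g_u=1$, the rotations preserve the axis of this transformation, so they are half-turns about points of the axis. Only the imaginary axis meets a ray from the origin in three points, and half-turns about its points are antidiagonal. This case is therefore excluded. If $\dim\mathfrak g_u=2$, then $\mathfrak g_u$ has a unique fixed boundary point, which no nontrivial rotation preserves. Hence $\mathfrak g_u=\mathfrak{sl}_2(\mathbb R)$.

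By Levi's theorem (Knapp, 2002), $\mathfrak g$ is the semidirect sum of a solvable ideal and a direct sum of simple Lie algebras. Any surjection onto $\mathfrak{sl}_2(\mathbb R)$ is an isomorphism on one simple summand, and kills the other summands and the solvable ideal. Let $\mathfrak s$ be the summand selected by $u$, and let $A$ be its support. Every $v\in A$ also selects $\mathfrak s$. Thus $\mathfrak s$ consists exactly of the elements of $\mathfrak g$ supported in $A$, and every $K^D$ normalizes it.

Let $X\in\mathfrak s$ be the element whose term at $u$ is the traceless part of $K_u$. Let $Y\in\mathfrak s$ be the element with $Y_u=X_u^D$. Projection to $u$ shows that $K$ acts nontrivially on $\mathfrak s$ and fixes $X$, and that $K^D$ fixes $Y$. So for $v\in A$, both $Y_v$ and $X_v^D$ commute with the non-scalar matrix $K_v^D$. Therefore $Y_v=\lambda_vX_v^D$ for some $\lambda_v$.

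The isomorphisms between the projections of $\mathfrak s$ preserve the Killing form, and hence traces of products. Thus

$$\operatorname{tr}Y_v^2=\operatorname{tr}X_u^2=\operatorname{tr}X_v^2<0,$$

which gives $\lambda_v=\pm1$. A matrix $R=\begin{pmatrix}a&p\\q&-a\end{pmatrix}$ with $\operatorname{tr}R^2<0$ has

$$\operatorname{tr}(R^DR)=2a^2+pq(d+d^{-1})\le\operatorname{tr}R^2<0.$$

Apply this at $u$ and at $v$. Both $\operatorname{tr}(Y_vX_v)=\operatorname{tr}(X_u^DX_u)$ and $\operatorname{tr}(X_v^DX_v)$ are negative, so $\lambda_v=1$.

Consequently $X^D\in\mathfrak g$ for all four choices of $D$. Lemma 2(ii) makes $X_u$ diagonal, contradicting $\operatorname{tr}X_u^2<0$. ∎

### A.3. Lemma 9

*Proof.* Here $c$ denotes a positive constant that may change from line to line. Put $U=N(u)\setminus S$ and $W=N(u)\cap S$. Condition on any value of $\tilde x_{S\setminus W}$, and call the resulting law $\mu$. Equation 1 still holds at every vertex of $N[u]$. So every configuration of $h_{N[u]}$ has probability at least $c$.

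Let $L=\sum_{v\in U}J_{uv}h_v$. Given $h_W=0$, the variance of $L$ is at least $c$, and $\mathbb E[h_u\mid h_U]$ is a logistic function of $L$ with slope at least $c$. Hence $\operatorname{Cov}_\mu(h_u,L\mid h_W=0)\ge c$. Some $v\in U$ therefore has $|\operatorname{Cov}_\mu(h_u,h_v\mid h_W=0)|\ge c$.

Contract $\mu(h_u,h_v,h_W)$ with vectors $\lambda_s$, $s\in W$, and let $\Phi(\lambda)$ be the determinant of the resulting $2\times2$ matrix. It is a quadratic form in each $\lambda_s$, and $|\Phi(e_0,\dots,e_0)|\ge c$.

The three values of $\tilde x_s$ have likelihood vectors whose pairwise determinants are at least $\sigma/4$ in absolute value. By interpolation in each variable, $\Phi(e_0,\dots,e_0)$ is a linear combination, with bounded coefficients, of the values of $\Phi$ at likelihood vectors. These values are $\mu(\tilde x_W)^2\operatorname{Cov}(h_u,h_v\mid\tilde x_S)$. At least one of them has magnitude at least $c$.

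Passing from $h_u,h_v$ to $x_u,x_v$ multiplies the covariance by $\det O_u\det O_v$. Averaging over $\tilde x_{S\setminus W}$ gives

$$\sum_{v\in U}\mathbb E\,\big|\operatorname{Cov}(x_u,x_v\mid\tilde x_S)\big|\ge c.$$

By Pinsker's and Jensen's inequalities, $I(x_u;x_v\mid\tilde x_S)\ge c$ for some $v\in U$. Erasing $x_v$ with probability $1/2$ halves this quantity. ∎

### A.4. Lemma 10

*Proof.* We first show that for every $\epsilon_0>0$ there are $r$ and $\eta_0$ such that, within $\hat G$-distance 6 of $t$, the two patches have the same edges and $\epsilon_0$-close parameters.

Otherwise, take counterexamples with $r\to\infty$ and $\eta\to0$. Degrees are bounded and the parameter ranges are compact. Along a diagonal subsequence, the rooted graphs stabilize on every ball, and the parameters and finite marginals converge. The limits are two hidden Ising models on a common finite or countable set of at least $\Delta^{23}$ vertices, with the same law of $x$.

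Their graphs satisfy Assumption 1 and have diameter at least 23. They are either equal or both of minimum degree at least 6. By Theorem 1 the models agree up to relabeling, and $\det O_v>0$ rules out any relabeling. This is a contradiction.

For the linear bound, use only marginals on the ball of radius 6, so that constants do not depend on $r$. There $T_v=I+O(\epsilon_0)$, and (4) holds up to $O(\eta)$.

Let $u$ be within distance 2 of $t$, and let $a,b$ be two of its neighbors. Put $C=N(a)\cap N(b)$ and $\zeta=\max_{v\in C}\|T_v-I\|$. Suppose that either

1. $a$ and $b$ are non-adjacent, or
2. $T_a$ and $T_b$ are both $I+O(\eta)$.

Let $K$ be the commutator in (5) formed from $D_a$ and $D'_b$, with the factors at $a,b$ omitted. In both cases $Kz$ is within $O(\eta)$ of the line $\mathbb Rz$. In the second case, the two computations leading to (5) merely acquire the scalar factors $e^{J_{ab}}$ and $e^{J'_{ab}}$. Also $z=z_0+O(\epsilon_0)$, where $z_0=Z|_{a=b=0}$.

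Expanding to first order gives $K=I+Y+O(\zeta^2)$, where $Y$ is a sum operator supported in $C$ with zero diagonal. Each off-diagonal entry of $Y_v$ is the corresponding entry of $T_v-I$ multiplied by $(e^{\pm J_{av}}-1)(e^{\pm J'_{bv}}-1)$. The columns of $T_v-I$ sum to zero, so $\|Y\|$ is comparable to $\zeta$.

No nonzero sum operator of this form is a symmetry of $z_0$. Indeed, its support has a boundary vertex other than $a$ and $b$, and Lemma 2(i) applies. By compactness, $Yz_0$ has distance at least $c\|Y\|$ from $\mathbb Rz_0$, for a uniform $c>0$. Therefore

$$\zeta=O(\eta+\epsilon_0\zeta+\zeta^2).$$

For small $\epsilon_0$, this gives $\zeta=O(\eta)$.

The first case shows that $T_u=I+O(\eta)$ whenever $u$ has two non-adjacent neighbors. Suppose instead that $u\in N[t]$ and $N[u]$ is a clique. The set $\{v:N[v]=N[u]\}$ has at least three boundary vertices. Each is adjacent both to $u$ and to a non-neighbor of $u$, so the first case covers it. The second case then covers $u$.

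Thus $T_v=I+O(\eta)$ on $N[t]$. The two hidden marginals on $N[t]$ differ by $O(\eta)$, and their entries are bounded below. Equation 1 now bounds the differences in $\theta_t$ and $J_{t\cdot}$ by $O(\eta)$. ∎
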